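# THE CONDITION NUMBER OF A RANDOMLY PERTURBED NONLINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a feasible and bounded nonlinear program with $n$ variables and $q$ inequality constraints, whose data have Lipschitz Hessians. Neither convexity nor a constraint qualification is assumed. A random linear term is added to the objective, and each constraint is relaxed by a random amount. All perturbations are independent and uniform on $[0,\sigma]$.

We prove that with probability at least $1-\gamma$ the global solution of the perturbed problem is unique and satisfies the standard second order optimality conditions with condition number at most $\Gamma^{O(\log(2\min\{n,q\}))}$. Here $\Gamma=2nqD/(\sigma\gamma)$, and $D$ bounds the derivatives and the size of the domain. For convex programs the bound is $\Gamma^{O(1)}$. For local solutions, and for equality constraints, the condition number can be exponential.

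Bounds of the same form follow for the reciprocal radius of quadratic convergence of the primal-dual Lagrangian transformation (LT) method. They also hold for a fixed penalty parameter under which the LT multipliers method, with globally solved subproblems, converges to the global solution.

**Keywords.** Condition number, smoothed analysis, nonconvex optimization, second order optimality conditions, Lagrangian transformation.

## 1. Introduction

The classical results on fast convergence in constrained optimization assume the standard second order optimality conditions: linear independence of the active gradients, strict complementarity, and second order sufficiency. The constants in these results depend on how far the conditions are from failing. They are therefore determined by the unknown solution, and in the worst case they are arbitrarily bad.

Polyak [14] proves quadratic convergence of the primal-dual Lagrangian transformation (PDLT) method under these conditions. Three of his closing questions concern the size of the region of quadratic convergence, the unknown threshold for the penalty parameter, and the nonconvex case. The first two are questions about the condition number of the problem (see also [13]).

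We show that after a small random perturbation the condition number at the global solution has an a priori bound, with or without convexity. The bound depends only on the dimensions, a bound on the data, the size of the perturbation and the failure probability. It is quasi-polynomial for all bounded feasible inequality constrained programs with Lipschitz Hessians, and polynomial for the convex ones. This is our main result, Theorem 5.1. It has three consequences for the perturbed problem, each with high probability.

First, the PDLT method converges quadratically in a neighborhood of the global solution whose radius is known in advance.

Second, the LT multipliers method with globally solved subproblems converges linearly to the global solution under a fixed penalty parameter that is also known in advance.

Third, accuracy $\varepsilon$ costs one global solve to inverse quasi-polynomial accuracy and $O(\log\log\varepsilon^{-1})$ further linear systems. In the convex case inverse polynomial accuracy is enough.

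Spingarn and Rockafellar [17] proved that for sufficiently smooth data the standard conditions hold for almost all perturbations of this type. Semialgebraic versions are in [3] and [6]. These results give no bound on the condition number. Yomdin's quantitative Sard theorem [19] gives bounds, but they are exponential in the dimension. Example 5.1 shows that this is unavoidable in any argument that treats all local solutions alike.

Polynomial bounds under random perturbations were obtained for linear programs by Spielman and Teng [16] and in [7], where the constraint matrix is perturbed as well. Conic feasibility problems with random data are treated in [1]. For binary optimization there are the isolation results of Beier and Vöcking [2] (see also [9]), and our third consequence is a continuous counterpart of their passage from pseudopolynomial to smoothed complexity. Recently Cortild and Cartis [5] studied gradient and Newton type methods for randomly perturbed objectives and estimated the region of quadratic convergence for convex functions. We know of no earlier subexponential bound for general smooth nonconvex constrained programs.

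Our proof works one scale at a time. Global optimality keeps the solution nearly fixed on a small box of perturbations. If the constraints that matter on this box have $m$ approximate linear dependencies, then, for a polynomial $K$, the solution is chosen in effect from $K^m$ alternatives. Each alternative is very unlikely to retain more than $m/2$ dependencies on a polynomially smaller box. After logarithmically many scales no dependency is left.

Section 2 defines the perturbed problem and its condition number. Section 3 treats quadratic growth and the multipliers. Section 4 contains the estimate at one scale, and section 5 the main theorem. Section 6 applies it to the LT and PDLT methods. Open questions are collected in section 7.

## 2. The perturbed problem and basic assumptions

We use the Euclidean norm for vectors and the spectral norm for matrices. Let $D\ge1$ and $X=\{x\in\mathbb R^n:\|x\|\le D\}$. Let $f$ and $c=(c_1,\dots,c_q)$ be twice continuously differentiable near $X$. We make two assumptions.

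**A:** On $X$ the gradients and Hessians of $f,c_1,\dots,c_q$ have norm at most $D$, and the Hessians are Lipschitz with constant $D$.

**B:** Some $x\in X$ satisfies $c(x)\ge0$, and $\min_ic_i(x)<-1$ at every boundary point of $X$.

Let $0<\sigma\le1/2$, and let $\theta=(a,b)$ be uniformly distributed on $\Theta=[0,\sigma]^n\times[0,\sigma]^q$. Put $F(x)=f(x)+a^Tx$ and $g(x)=c(x)+b$. The perturbed problem is

$$\min\{F(x)\mid x\in X,\ g(x)\ge0\}.\tag{$P_\theta$}$$

Its feasible set is nonempty and compact. By **A** and **B**, every feasible point is at distance more than $1/(2D)$ from the boundary of $X$.

We write $L(x,\lambda)=F(x)-\lambda^Tg(x)$ for the Lagrangian and $v(x)=\max\{0,-g_1(x),\dots,-g_q(x)\}$ for the constraint violation. The matrix $\nabla c_I(x)$ has rows $\nabla c_i(x)^T$, $i\in I$.

**Definition 2.1.** Let $\kappa\ge1$. The problem $(P_\theta)$ is *$\kappa$-regular* if it has a Karush-Kuhn-Tucker (KKT) pair $(x^*,\lambda^*)$, with active set $I^*$, such that

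$1^0$. $F(x)+\kappa v(x)\ge F(x^*)+\kappa^{-1}\|x-x^*\|^2$ for all $x\in X$;

$2^0$. $\|\nabla c_{I^*}(x^*)^Ty\|\ge\kappa^{-1}\|y\|$ for all $y$;

$3^0$. $\lambda_i^*+g_i(x^*)\ge\kappa^{-1}$ for all $i$, and $\sum_i\lambda_i^*\le\kappa$.

The least such $\kappa$ is the *condition number* of $(P_\theta)$.

By $1^0$, the point $x^*$ is the unique global solution. Applying $1^0$ along curves on which $g_{I^*}=0$ gives

$$u^T\nabla^2_{xx}L(x^*,\lambda^*)u\ge2\kappa^{-1}\|u\|^2\quad\text{whenever }\nabla c_{I^*}(x^*)u=0.\tag{2.1}$$

Thus $\kappa$ controls all three standard conditions.

We fix $0<\gamma<1$ and put

$$\Gamma=\frac{2nqD}{\sigma\gamma}.$$

The letter $C$ denotes absolute constants. A positive quantity is called *polynomial* if it depends only on $n,q,D,\sigma,\gamma$ and lies between $\Gamma^{-C}$ and $\Gamma^C$.

Three classical facts will be used.

**(F1)** [17] If the data are $C^\infty$, then for almost every $\theta$ every local solution of $(P_\theta)$ satisfies the standard second order optimality conditions.

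**(F2)** [15] Let $\phi$ be monotone on a line or a half-line, with total variation at most $W$. The set of $t$ such that $|\phi(t+s)-\phi(t)|>Ms$ for some $s>0$ has measure at most $W/M$. The same holds for increments to the left.

**(F3)** [8] For a $C^1$ map $\Phi$ between spaces of equal dimension and a measurable set $Z$,
$$\int_Z|\det\Phi'(z)|\,dz=\int\#\big(Z\cap\Phi^{-1}(w)\big)\,dw.$$

## 3. Quadratic growth and Lagrange multipliers

In sections 3 and 4 the data are $C^\infty$. No estimate depends on the higher derivatives, and the restriction is removed in section 5.

Let $\mathcal G$ be the set of $\theta\in\mathbb R^n\times(0,\sigma)^q$ for which $(P_\theta)$ has a unique global solution and this solution satisfies the standard conditions. Denote the solution, its multipliers and its active set by $x(\theta)$, $\lambda(\theta)$ and $I(\theta)$. By compactness and the implicit function theorem, $\mathcal G$ is open, $x(\cdot)$ and $\lambda(\cdot)$ are smooth on $\mathcal G$, and $I(\cdot)$ is locally constant.

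The first lemma is a quantitative form of two known generic properties, calmness [4] and quadratic growth (see [3], [6]).

**Lemma 3.1.** *There are polynomial $\Lambda\ge1$ and $\mu\le1$ such that, with probability at least $1-\gamma/4$, we have $\theta\in\mathcal G$ and*

$$F(x)+\Lambda v(x)\ge F(x(\theta))+\mu\|x-x(\theta)\|^2\quad\forall x\in X.\tag{3.1}$$

*Proof.* Let $V(a,b)$ be the optimal value of $(P_\theta)$, defined for all $b\ge0$. Let $e=(1,\dots,1)$ and $\Lambda=64nqD^2/(\sigma\gamma)$.

The function $t\mapsto V(a,b+te)$ is nonincreasing. Its variation is at most the oscillation of $F$ on $X$, hence at most $4nD^2$. By (F2), on each half-line with direction $e$ the property

$$V(a,b+se)\ge V(a,b)-\tfrac12\Lambda s\quad\forall s\ge0$$

fails only for a set of parameters $t$ of measure at most $\sigma\gamma/(8q)$. The half-lines issuing from the $q$ faces $\{b_i=0\}$ cover the cube. So the property holds with probability at least $1-\gamma/8$. Every $x\in X$ is feasible for $b+v(x)e$, and therefore the property gives

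$$F(x)+\Lambda v(x)\ge V(a,b)+\tfrac12\Lambda v(x)\quad\forall x\in X.\tag{3.2}$$

Now fix $b$. The function $w(a)=\min_X\{F+\Lambda v\}$ is concave and $D$-Lipschitz on $\mathbb R^n$. Let $M_0=32nD/(\sigma\gamma)$ and apply (F2) to the one-sided derivatives of $w$ along the coordinate lines. With probability at least $1-\gamma/8$, all partial derivatives exist at $a$ and

$$w(a+se_j)\ge w(a)+s\,\partial_jw(a)-\tfrac12M_0s^2\quad\forall s\in\mathbb R,\ j=1,\dots,n.$$

Any minimizer $x^*$ of $F+\Lambda v$ is a supergradient of $w$, so $x^*_j=\partial_jw(a)$. By concavity, for every $d\in\mathbb R^n$,

$$w(a+d)\ge\frac1n\sum_jw(a+nd_je_j)\ge w(a)+d^Tx^*-\tfrac12nM_0\|d\|^2.$$

Also $F(x)+\Lambda v(x)\ge w(a+d)-d^Tx$. Maximizing over $d$ we get

$$F(x)+\Lambda v(x)\ge w(a)+\mu\|x-x^*\|^2,\qquad\mu=(2nM_0)^{-1}.$$

If (3.2) holds too, then $v(x^*)=0$, so $x^*$ is the unique global solution. Finally, (F1) gives $\theta\in\mathcal G$ almost surely on this event. □

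Let $\theta\in\mathcal G$ satisfy (3.1). The first order condition for the minimum of $F+\Lambda v$ and the uniqueness of the multipliers give $\sum_i\lambda_i(\theta)\le\Lambda$. Put $h=D(1+\Lambda)$. On $X$ the Hessian of $L(\cdot,\lambda(\theta))$ is bounded by $h$ and is $h$-Lipschitz. For its value $H$ at $x(\theta)$ and for $J=\nabla c_{I(\theta)}(x(\theta))$ we have, as in (2.1),

$$u^THu\ge2\mu\|u\|^2\quad\text{whenever }Ju=0.\tag{3.3}$$

Differentiation of the KKT system gives

$$H\,dx-J^Td\lambda_I=-da,\qquad J\,dx=-db_I.\tag{3.4}$$

In particular $\|\partial x/\partial a\|\le1/(2\mu)$.

**Lemma 3.2.** *There is a polynomial $\tau\le1$ such that the set*

$$\mathcal T=\{\theta\in\Theta\cap\mathcal G:\ (3.1)\text{ holds and }\lambda_i(\theta)\ge\tau\ \ \forall i\in I(\theta)\}$$

*has probability at least $1-\gamma/2$.*

*Proof.* Let $t_0=\min\{\mu,\sigma/4\}/(nD)$ and $\tau=\gamma t_0/(16q)$. Fix $b$ and $i$. Let $E$ be the set of $a\in[0,\sigma]^n$ such that $\theta\in\mathcal G$, (3.1) holds and $0<\lambda_i(\theta)<\tau$. For $0\le t\le t_0$ define

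$$S_t(a)=a+t\nabla c_i(x(a,b)).$$

Let $a\in E$ and $x^*=x(a,b)$. Every feasible $x$ satisfies
$$\nabla c_i(x^*)^T(x-x^*)\ge-\tfrac12D\|x-x^*\|^2.$$
By (3.1), $x^*$ is therefore also the unique global solution for $(S_t(a),b)$. Its multiplier vector for that problem is unique, and its $i$-th component is $\lambda_i(\theta)+t\in(t,t+\tau)$. Hence each $S_t$ is injective on $E$, and the sets $S_t(E)$, $t=0,\tau,2\tau,\dots\le t_0$, are disjoint.

There are at least $t_0/\tau$ of these sets. Each has volume at least $\frac12\operatorname{vol}E$, because
$$|\det S_t'|\ge\big(1-tD/(2\mu)\big)^n\ge\tfrac12.$$
They all lie in a cube of volume $(\sigma+2t_0D)^n\le2\sigma^n$. Thus $\operatorname{vol}E\le4\sigma^n\tau/t_0=\sigma^n\gamma/(4q)$. We sum over $i$ and use Lemma 3.1. □

The next lemma compares two points of $\mathcal T$. It uses no bound on the linear independence of the active gradients.

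**Lemma 3.3.** *There is a polynomial $K_1\ge1$ with the following property. Let $\theta,\theta'\in\mathcal T$ have KKT pairs $(x,\lambda)$ and $(x',\lambda')$ at their global solutions. If $\|a-a'\|_\infty\le\delta$ and $\|b-b'\|_\infty\le\delta^2$, then*

*1) $\|x-x'\|\le K_1\delta$;*

*2) $c_i(x')+b_i'\le K_1\delta^2$ for all $i\in I(\theta)$;*

*3) $\|\nabla c(x)^T(\lambda-\lambda')\|\le K_1\delta$.*

*Proof.* Let $\Delta=\|x-x'\|$.

1) Each of the two points violates the constraints of the other problem by at most $\delta^2$. Adding the two inequalities (3.1) gives $2\mu\Delta^2\le2\Lambda\delta^2+\sqrt n\,\delta\Delta$. So $\Delta/\delta$ has a polynomial bound.

2) Let $F$ and $L$ refer to $\theta$. From (3.1) for $\theta'$ we have $F(x')-F(x)\le\Lambda\delta^2+\sqrt n\,\delta\Delta$. Stationarity gives $L(x',\lambda)\ge F(x)-\frac12h\Delta^2$. Therefore

$$\lambda^T(c(x')+b')\le2\Lambda\delta^2+\sqrt n\,\delta\Delta+\tfrac12h\Delta^2.$$

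All terms on the left are nonnegative, and $\lambda_i\ge\tau$ for $i\in I(\theta)$.

3) Subtracting the two stationarity conditions gives $\|\nabla c(x)^T(\lambda-\lambda')\|\le h\Delta+\sqrt n\,\delta$. □

## 4. Degeneracy of the primal-dual system at one scale

For a matrix $J$ and $s>0$, let $\operatorname{def}_s(J)$ be the number of eigenvalues of $JJ^T$ that are less than $s^2$. It counts the approximate dependencies among the rows of $J$. By the minimax principle:

- deleting a row lowers $\operatorname{def}_s$ by $0$ or $1$;
- $\operatorname{def}_s(J)\le\operatorname{def}_{s+t}(J')$ if $\|J-J'\|\le t$.

We need two auxiliary lemmas.

**Lemma 4.1.** *Let $T$ have full row rank and $\operatorname{def}_t(T)\le p$. Let $H$ be symmetric, $\|H\|\le h$, and $u^THu\ge2\mu\|u\|^2$ on $\ker T$, where $0<t,\mu\le1\le h$. Then*

$$N=\begin{bmatrix}H&-T^T\\T&0\end{bmatrix}$$

*has at most $2p$ singular values less than $\mu t^2/(5h^2)$.*

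*Proof.* Consider the pairs $(u,y)$ in which $u$ and $y$ are orthogonal, respectively, to the right and left singular vectors of $T$ for the singular values in $(0,t)$. They form a subspace of codimension at most $2p$.

Take such a pair with $\|N(u,y)\|\le1$, and write $u=u_0+u_1$ with $u_0\in\ker T$ and $u_1\perp\ker T$. The second block row gives $\|u_1\|\le1/t$. Multiplying the first block row by $u_0^T$ gives $2\mu\|u_0\|\le1+h/t$. Hence $\|u\|\le2h/(t\mu)$ and $\|y\|\le(1+h\|u\|)/t\le3h^2/(t^2\mu)$. The minimax principle completes the proof. □

**Lemma 4.2.** *Let $U\subset\mathbb R^d$ be a ball with center $0$ and radius at most $1$, and let $0<\alpha,\beta\le1$. Let $\Phi:U\to\mathbb R^d$ be $C^1$ with $\|\Phi'(z)-\Phi'(0)\|\le\alpha/2$ on $U$. Suppose that $\Phi'(0)$ has at most $k$ singular values less than $\alpha$.*

*Let $\Pi$ be a box with all sides at least $\beta$. For an integer $l\ge0$ and $\eta>0$, let $Z$ be the set of $z\in U$ such that $\Phi(z)\in\Pi$ and $\Phi'(z)$ has at least $l$ singular values not exceeding $\eta$. Then*

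$$\int_Z|\det\Phi'(z)|\,dz\le(9d/\beta)^k(2\eta/\alpha)^l\operatorname{vol}\Pi.$$

*Proof.* Let $\Phi'(0)=\sum_js_ju_jw_j^T$ be a singular value decomposition. Put
$$R=\alpha\sum_{s_j<\alpha}u_jw_j^T,\qquad\widetilde\Phi(z)=\Phi(z)+Rz.$$
All singular values of $\widetilde\Phi'(0)$ are at least $\alpha$. Hence $\widetilde\Phi$ is injective on $U$ and $\|\widetilde\Phi'(z)^{-1}\|\le2/\alpha$.

The matrix $\widetilde\Phi'^{-1}\Phi'=I-\widetilde\Phi'^{-1}R$ has norm at most $3$. It acts as the identity on $\ker R$, so at most $k$ of its singular values exceed $1$. On $Z$, at least $l$ of them are at most $2\eta/\alpha$. Therefore

$$\int_Z|\det\Phi'|\le3^k(2\eta/\alpha)^l\int_Z|\det\widetilde\Phi'|=3^k(2\eta/\alpha)^l\operatorname{vol}\widetilde\Phi(Z).$$

The set $\widetilde\Phi(Z)$ lies in the Minkowski sum of $\Pi$ and at most $k$ segments $[-u_j,u_j]$. A convex body $\Omega\supset\Pi$ has a chord of length $\beta$ parallel to any unit vector $u$. Its projection on $u^\perp$ therefore has $(d-1)$-dimensional volume at most $(d/\beta)\operatorname{vol}\Omega$, and
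$$\operatorname{vol}(\Omega+[-u,u])\le(1+2d/\beta)\operatorname{vol}\Omega.$$
Adding the segments one at a time gives $\operatorname{vol}\widetilde\Phi(Z)\le(3d/\beta)^k\operatorname{vol}\Pi$. □

We now fix the polynomial quantities

$$\alpha=\frac{\mu}{20h^2},\qquad\rho=\min\Big\{\frac\tau2,\frac{\alpha}{12qh}\Big\},\qquad M=\frac{4K_1}{\rho},\qquad\beta=\frac{\sigma}{M^2}.$$

Let $1/\delta\ge M$ be an integer. We divide $\Theta$ into equal boxes with sides $\sigma\delta$ in the $a$-coordinates and $\sigma\delta^2$ in the $b$-coordinates, and call them *$\delta$-cells*. If $\theta,\theta'\in\mathcal T$ lie in the same $\delta$-cell, then by Lemma 3.3

$$\|\nabla c(x(\theta))-\nabla c(x(\theta'))\|\le\sqrt q\,DK_1\delta\le M\delta/2.\tag{4.1}$$

In each $\delta$-cell $Q$ that meets $\mathcal T$ we fix a point $\theta_Q\in Q\cap\mathcal T$ and put

$$I_Q=\bigcup_{\theta\in Q\cap\mathcal T}I(\theta),\qquad J_Q=\nabla c_{I_Q}(x(\theta_Q)),\qquad p(Q)=\min\{\operatorname{def}_{M\delta}(J_Q),\,n\}.$$

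We call $p(Q)$ the *defect* of the cell. In the following estimate the exponent of the loss is the defect, rather than the dimension.

**Lemma 4.3.** *There is a polynomial $K\ge1$ with the following property. Let $Q$ be a $\delta$-cell with defect $p$, let $l\ge1$ be an integer, and let $\eta>0$. Consider the points $\theta\in Q\cap\mathcal T$ for which at least one of the following holds:*

*a) $\operatorname{def}_{\eta\delta}\big(\nabla c_{I(\theta)}(x(\theta))\big)\ge l$;*

*b) $0<c_i(x(\theta))+b_i\le\eta\delta^2$ for at least $l$ indices $i$.*

*These points have volume at most $K^{p+l}\eta^l\operatorname{vol}Q$.*

*Proof.* Put $s=M\delta\le1$ and $m=\operatorname{def}_s(J_Q)$.

*Step 1. Division into classes.* We show that $Q\cap\mathcal T$ splits into at most $(17q\Lambda/\rho)^p$ classes, in each of which any two multiplier vectors are within distance $\rho$.

Suppose $m\le n$. Let $Y$ be the $m$-dimensional span of the eigenvectors of $J_QJ_Q^T$ with eigenvalues less than $s^2$. For $\theta\in Q\cap\mathcal T$, the vector $\lambda(\theta)-\lambda(\theta_Q)$ is supported in $I_Q$ and has norm at most $2\Lambda$. By 3) of Lemma 3.3, its distance from $Y$ is at most $K_1\delta/s=\rho/4$. It remains to cover the ball of radius $2\Lambda$ in $Y$ by at most $(17\Lambda/\rho)^m$ balls of radius $\rho/4$.

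Suppose $m>n$. Each $\lambda(\theta)$ has at most $n$ nonzero components, because the active gradients are independent. We apply the same covering in each of the at most $q^n$ coordinate subspaces of dimension $n$.

Every multiplier is either $0$ or at least $\tau>\rho$. So the active set is constant on each class.

*Step 2. The KKT map is nearly linear on a class.* Fix a class with active set $I$, and let $(x_0,\lambda_0)$ be the solution and the active multipliers at one of its points. On the ball $U=\{z=(u,y):\|z\|\le2\rho\}$ define

$$\Phi(u,y)=\Big(\frac{\nabla c_I(x)^T\lambda-\nabla f(x)}{s},\ -\frac{c_I(x)}{s^2}\Big),\qquad x=x_0+su,\quad\lambda=\lambda_0+y.$$

Here $x\in X$, since $2\rho\le1/(2D)$.

Each $\theta$ in the class gives a point $z\in U$, because $\|x(\theta)-x_0\|/s\le\rho/4$. At this point $\Phi(z)=(a/s,b_I/s^2)$. These values lie in the rescaled projection $\Pi$ of $Q$, a box with sides $\sigma/M$ and $\sigma/M^2$, both at least $\beta$.

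With $H(x,\lambda)=\nabla^2f(x)-\sum_{i\in I}\lambda_i\nabla^2c_i(x)$ we have

$$\Phi'(z)=-\begin{bmatrix}H(x,\lambda)&-\nabla c_I(x)^T/s\\ \nabla c_I(x)/s&0\end{bmatrix}.$$

Consequently

$$\|\Phi'(z)-\Phi'(0)\|\le hs\|u\|+\sqrt q\,D(\|y\|+\|u\|)\le6qh\rho\le\alpha/2.$$

By (4.1) and $I\subset I_Q$,
$$\operatorname{def}_{1/2}(\nabla c_I(x_0)/s)\le\min\{m,|I|\}\le p.$$
Lemma 4.1 with $t=1/2$ and (3.3) show that $\Phi'(0)$ has at most $2p$ singular values less than $\alpha$. Thus Lemma 4.2 applies with $k=2p$. Put $K_0=(9(n+q)/\beta)^2$.

*Step 3. The two events.* If a) holds, then $\Phi'(z)$ has at least $l$ singular values not exceeding $\eta/M\le\eta$, as one sees on vectors of the form $(0,y)$. By Lemma 4.2 and (F3), the points of the class that satisfy a) fill at most the fraction $K_0^p(2\eta/\alpha)^l$ of $Q$.

For b), let $\nu(a,b_I)$ be the number of $z\in U$ with $\Phi(z)=(a/s,b_I/s^2)$. By (F3) and Lemma 4.2 with $l=0$, the mean of $\nu$ over $Q$ is at most $K_0^p$.

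Fix $(a,b_I)$ and $l$ indices outside $I$. There are at most $\nu(a,b_I)$ possible values of $x(\theta)$. For each of them, b) confines each of the $l$ chosen coordinates $b_i$ to an interval of length $\eta\delta^2$, out of a range of length $\sigma\delta^2$. There are at most $q^l$ choices of the indices. Hence the points of the class that satisfy b) fill at most the fraction $K_0^p(q\eta/\sigma)^l$ of $Q$.

Summation over the classes proves the lemma with
$$K=\max\{17q\Lambda K_0/\rho,\ 2/\alpha+q/\sigma\}.\qquad\square$$

We fix a polynomial $\zeta$ such that $1/\zeta$ is an integer and $\eta_0=2M\zeta$ satisfies

$$K^5\eta_0\le\gamma/(4n).\tag{4.2}$$

Every $\delta$-cell is a union of $\zeta\delta$-cells.

**Lemma 4.4.** *Let $Q$ be a $\delta$-cell that meets $\mathcal T$. The points of $Q\cap\mathcal T$ whose $\zeta\delta$-cell $Q'$ has $p(Q')>p(Q)/2$ fill at most the fraction $\gamma/(4n)$ of $Q$.*

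*Proof.* Let $p=p(Q)$ and $l=\lfloor p/4\rfloor+1$, so that $p<4l$. If $p(Q')>p/2$, then $p(Q')\ge2l-1$. Take $\theta\in Q'\cap\mathcal T$. By (4.1) for $Q'$,

$$\operatorname{def}_{\eta_0\delta}\big(\nabla c_{I_{Q'}}(x(\theta))\big)\ge2l-1.$$

By 2) of Lemma 3.3, every constraint in $I_{Q'}$ has slack at most $K_1\zeta^2\delta^2\le\eta_0\delta^2$ at $x(\theta)$.

If $I_{Q'}\setminus I(\theta)$ has at least $l$ elements, then b) of Lemma 4.3 holds with $\eta=\eta_0$. Otherwise we delete at most $l-1$ rows and find that a) holds. The fraction in question is therefore at most
$$K^{p+l}\eta_0^l\le(K^5\eta_0)^l\le\gamma/(4n).\qquad\square$$

## 5. Bounds for the condition number

**Theorem 5.1.** *There is an absolute constant $C$ such that, under assumptions **A** and **B**, for $0<\sigma\le1/2$ and $0<\gamma<1$:*

*1) with probability at least $1-\gamma$ the problem $(P_\theta)$ is $\kappa$-regular for*
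$$\kappa=\Gamma^{\,C\log_2(2\min\{n,q\})};$$

*2) if $f$ and all $-c_i$ are convex on $X$, the same is true for $\kappa=\Gamma^C$.*

*Proof.* Suppose first that the data are $C^\infty$. On $\mathcal T$ we already have $1^0$ and the bounds on the multipliers with polynomial constants. We need lower bounds for the least singular value of the active Jacobian and for the slacks of the passive constraints. We may discard a further probability $\gamma/2$.

1) Let $T=\lfloor\log_2\min\{n,q\}\rfloor+1$ and $\delta_j=\zeta^j/\lceil M\rceil$. For $\theta\in\mathcal T$ let $Q_j$ be the $\delta_j$-cell containing $\theta$. By Lemma 4.4, outside a set of probability $T\gamma/(4n)$,

$$p(Q_{j+1})\le p(Q_j)/2,\qquad j=0,\dots,T-1.$$

Since $p(Q_0)\le\min\{n,q\}<2^T$, this forces $p(Q_T)=0$.

Apply Lemma 4.3 with $l=1$ and $\eta=\eta_0$ to every $\delta_T$-cell of defect $0$. Outside one more set of probability $\gamma/(4n)$, the least singular value of the active Jacobian is at least $\eta_0\delta_T$, and every passive slack exceeds $\eta_0\delta_T^2$. The discarded probability is at most $(T+1)\gamma/(4n)\le\gamma/2$, and $(\eta_0\delta_T^2)^{-1}\le\Gamma^{CT}$.

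2) Let $\theta,\theta'\in\mathcal G$ have KKT pairs $(x,\lambda)$ and $(x',\lambda')$. By convexity $x$ minimizes $L(\cdot,\lambda)$ on $X$, so $F(x')-F(x)\ge\lambda^T(b-b')$. Adding the symmetric inequality gives

$$(a-a')^T(x-x')+(b-b')^T(\lambda-\lambda')\le0.\tag{5.1}$$

Fix all parameters except $a_j$ and $b_i$. Following Minty's parametrization [10], consider the planar map
$$(a_j,b_i)\mapsto(a_j-x_j,\ b_i-\lambda_i).$$
By (5.1) it is injective on $\mathcal G$, and $\partial x_j/\partial a_j\le0$, $\partial\lambda_i/\partial b_i\le0$. Since $\nabla V=(x,-\lambda)$, we also have $\partial\lambda_i/\partial a_j=-\partial x_j/\partial b_i$. The Jacobian determinant of the map is therefore at least $(\partial x_j/\partial b_i)^2$.

The points of $\mathcal T$ are mapped into a rectangle of area $(\sigma+2D)(\sigma+\Lambda)\le6D\Lambda$. By (F3) and summation over $i$ and $j$,

$$\mathbb E\big[\mathbf 1_{\mathcal T}\,\|\partial x/\partial b\|^2\big]\le6nqD\Lambda/\sigma^2.$$

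By Markov's inequality, $\|\partial x/\partial b\|$ has a polynomial bound on $\mathcal T$ outside a set of probability $\gamma/4$. By (3.4), the matrix $-\partial x/\partial b_I$ is a right inverse of the active Jacobian. This gives $2^0$.

Next fix all parameters except $b_i$. If $\theta\in\mathcal T$ and constraint $i$ is passive, then by convexity $x(\theta)$ is the unique solution of the problem without this constraint. That point does not depend on $b_i$. So the probability that $\theta\in\mathcal T$ and $0<g_i(x(\theta))<\sigma\gamma/(4q)$ is at most $\gamma/(4q)$. Summation over $i$ gives $3^0$.

It remains to remove the extra smoothness. Replace each of the functions $\phi=f,c_1,\dots,c_q$ by
$$\phi^\epsilon(x)=\int\phi((1-\epsilon)x+\epsilon y)\pi(y)\,dy,$$
where $\pi$ is a smooth probability density supported in $\frac12X$. Add to $c_i^\epsilon$ the constant $\max_X|c_i^\epsilon-c_i|$. For small $\epsilon$ the new data are $C^\infty$ near $X$ and satisfy **A** and **B** with the same $D$. They inherit convexity, and they converge to the original data in $C^2(X)$.

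Take a sequence $\epsilon\to0$. By Fatou's lemma, with probability at least $1-\gamma$ the smoothed problem is $\kappa$-regular for infinitely many terms of the sequence. Along a subsequence the KKT pairs converge and the active set is constant. The KKT conditions and $1^0$–$3^0$ pass to the limit, and by $3^0$ the limit has the same active set. □

Letting $\gamma\to0$ shows that the standard conditions hold at the global solution for almost every $\theta$. Here this needs only Lipschitz Hessians, whereas the smoothness required by Sard's theorem grows with the dimension.

The next two examples show that the restrictions to global solutions and to inequality constraints cannot be dropped.

**Example 5.1.** Let $f(x)=-\frac12\|x\|^2$ and $\sigma\le1/3$. Take the constraints $1\pm x_j\ge0$, $j=1,\dots,n$, and $\sum_j(2/3)^jx_j\ge0$. Then **A** and **B** hold with $D=3\sqrt n$.

Along the $j$-th edge of the perturbed box the last constraint changes by an amount $d_j$ with $2(2/3)^j\le d_j\le\frac83(2/3)^j$. Since $d_j\le2d_{j+1}$, consecutive subset sums of $d_1,\dots,d_n$ differ by at most $d_n$. The last constraint takes both signs at the vertices, so at some vertex its slack lies in $(0,d_n]$. This vertex is a strict local solution. Thus, for every $\theta$, some local solution has a strict complementarity margin below $3(2/3)^n$.

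**Example 5.2.** Let $\sigma=1/2$, and consider the perturbed equality constraints
$$x_1=b_1,\qquad x_{j+1}=400\sin x_j+b_{j+1},\quad j=1,\dots,n-1.$$
There is one feasible point, and the inverse Jacobian there has the entry $\prod_{j<n}400\cos x_j$. Given the preceding coordinates, $x_j$ is uniform on an interval of length $1/2$, so the conditional mean of $|400\cos x_j|^{-1/2}$ is less than $0.3$. By Markov's inequality the entry exceeds $4^{n-1}$ in absolute value with probability at least $1-0.6^{n-1}$.

## 6. LT and primal-dual LT methods

The local estimates in this section follow the classical pattern (see [13], [14]). We need them with constants that depend polynomially on $\kappa$.

Let $\psi\in C^2(\mathbb R)$ satisfy $\psi(0)=0$, $\psi'(0)=1$, $\psi'>0$, $\psi''<0$ and, for some $\omega\ge1$,

$$\psi''(t)\le-1/\omega\quad(t\le1),\qquad\psi'(t)\le\omega/t\quad(t>0).\tag{6.1}$$

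Every transformation in the class $\Psi$ of [14] has these properties. They imply $\psi(t)\le-t^2/(2\omega)$ for $t\le0$ and $\psi(t)\le2\sqrt{\omega t}$ for $t\ge0$.

For $\lambda\in\mathbb R^q_{++}$ and $k>0$, one step of the LT method is

$$\widehat x\in\operatorname*{Argmin}_{x\in X}\Big\{F(x)-k^{-1}\sum_{i=1}^q\lambda_i^2\,\psi\big(kg_i(x)/\lambda_i\big)\Big\},\qquad\widehat\lambda_i=\lambda_i\,\psi'\big(kg_i(\widehat x)/\lambda_i\big).\tag{6.2}$$

For $y=(x,\lambda_{I^*})$ let
$$G(y)=\big(\nabla F(x)-\nabla c_{I^*}(x)^T\lambda_{I^*},\ g_{I^*}(x)\big).$$
With $\|G\|$ as the merit function, one step of the local PDLT method [14, section 5] is

$$\widehat y=y-\Big(G'(y)+\frac{\|G(y)\|}{|\psi''(0)|}\begin{bmatrix}0&0\\0&I\end{bmatrix}\Big)^{-1}G(y).\tag{6.3}$$

**Theorem 6.1.** *Let **A**, **B** hold, let $(P_\theta)$ be $\kappa$-regular, and let $R\ge1$. Put $K_2=(2nqD\kappa\omega)^C$ and $K_3=(2nqD\kappa\omega R)^C$, where $C$ is a sufficiently large absolute constant.*

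*1) If $\|y-y^*\|\le1/K_2$, then (6.3) is well defined and $\|\widehat y-y^*\|\le K_2\|y-y^*\|^2$.*

*2) If $k\ge2K_3$, $\lambda\in\mathbb R^q_{++}$ and $\|\lambda-\lambda^*\|\le R$, then every pair given by (6.2) satisfies*
$$\|\widehat x-x^*\|+\|\widehat\lambda-\lambda^*\|\le K_3k^{-1}\|\lambda-\lambda^*\|.$$

*Proof.* We write $O_*(t)$ for a quantity bounded by $t$ times a fixed power of $2nqD\kappa\omega$ in part 1), and of $2nqD\kappa\omega R$ in part 2).

1) Lemma 4.1 with $p=0$, together with (2.1) and $2^0$, gives $\|G'(y^*)^{-1}\|=O_*(1)$. For $\|y-y^*\|\le1/(2D)$, both the norm and the Lipschitz constant of $G'$ are $O_*(1)$. Hence there is a ball about $y^*$, with reciprocal radius $O_*(1)$, on which the matrix in (6.3) has an inverse of norm $O_*(1)$ and

$$\|y-y^*\|=O_*(\|G(y)\|).\tag{6.4}$$

The product of this matrix with $\widehat y-y^*$ is $G'(y)(y-y^*)-G(y)$ plus a term of norm at most $\omega\|G(y)\|\,\|y-y^*\|$. Both are $O_*(\|y-y^*\|^2)$.

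2) Let $t_i=kg_i(\widehat x)/\lambda_i$ and $t_i^*=kg_i(x^*)/\lambda_i\ge0$. By concavity,
$$\psi(t_i)-\psi(t_i^*)\le\psi(|t_i-t_i^*|)\le2(2\omega kD^2/\lambda_i)^{1/2}.$$
If $t_i<0$, then also $\psi(t_i)-\psi(t_i^*)\le-t_i^2/(2\omega)$. Comparing the values in (6.2) at $\widehat x$ and $x^*$ we obtain

$$F(\widehat x)+\frac{k}{2\omega}v(\widehat x)^2\le F(x^*)+O_*(k^{-1/2}).$$

Since $\kappa v-kv^2/(2\omega)\le\omega\kappa^2/(2k)$, property $1^0$ gives $\|\widehat x-x^*\|=O_*(k^{-1/4})$.

For $k\ge2K_3$ the point $\widehat x$ is therefore interior to $X$, so $\nabla_xL(\widehat x,\widehat\lambda)=0$. For a passive $i$ we have $g_i(\widehat x)\ge1/(2\kappa)$, and by (6.1)

$$\widehat\lambda_i\le2\kappa\omega\lambda_i^2/k=O_*(k^{-1}\|\lambda-\lambda^*\|).\tag{6.5}$$

Stationarity, (6.5) and $2^0$ now give $\|\widehat\lambda-\lambda^*\|=O_*(k^{-1/4})$. In particular $\widehat\lambda_i\ge1/(2\kappa)$ for $i\in I^*$, and (6.4) applies to $(\widehat x,\widehat\lambda_{I^*})$.

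Let $i\in I^*$. If $t_i\le1$, then $|t_i|\le\omega|\psi'(t_i)-1|$. If $t_i>1$, then $1-\psi'(t_i)\ge1/\omega$ and $t_i\le\omega\lambda_i/\widehat\lambda_i=O_*(1)$. In both cases
$$|g_i(\widehat x)|=\lambda_i|t_i|/k=O_*(k^{-1}|\widehat\lambda_i-\lambda_i|).$$
Together with (6.4) and (6.5) this yields

$$\|\widehat x-x^*\|+\|\widehat\lambda-\lambda^*\|=O_*(k^{-1})\big(\|\widehat\lambda-\lambda^*\|+\|\lambda-\lambda^*\|\big).$$

For $k\ge2K_3$ the first term on the right is absorbed by the left side. □

Call $x\in X$ an *$\varepsilon_0$-solution* if $F(x)\le F(x^*)+\varepsilon_0$ and $v(x)\le\varepsilon_0$.

**Theorem 6.2.** *Let **A**, **B** hold, and let $\kappa$ be the bound of Theorem 5.1, taken from part 2) if the problem is convex. There is an absolute constant $C'$ such that, with probability at least $1-\gamma$, both of the following hold for $(P_\theta)$.*

*1) For every fixed $k\ge(\kappa\omega)^{C'}$, the method (6.2) started at $\lambda=(1,\dots,1)$ converges to the global solution and its multipliers. Each step at least halves the dual error.*

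*2) Let $\varepsilon_0=(\kappa\omega)^{-C'}$ and $0<\varepsilon\le1/4$. From any $\varepsilon_0$-solution, one least squares problem and $\lceil\log_2\log_2\varepsilon^{-1}\rceil$ steps (6.3) give a pair within $\varepsilon$ of $(x^*,\lambda^*)$.*

*Proof.* Let $(P_\theta)$ be $\kappa$-regular, and note that $\kappa\ge2nqD$. Part 1) follows by iterating 2) of Theorem 6.1 with $R=\sqrt q+\kappa$.

For 2), property $1^0$ shows that an $\varepsilon_0$-solution $x$ satisfies $\|x-x^*\|^2\le2\kappa^2\varepsilon_0$. For large $C'$, property $3^0$ then gives
$$I^*=\{i:g_i(x)<1/(2\kappa)\}.$$
Let $\lambda_{I^*}$ minimize $\|\nabla F(x)-\nabla c_{I^*}(x)^T\lambda_{I^*}\|$. By $2^0$, the pair $y^0=(x,\lambda_{I^*})$ satisfies $\|y^0-y^*\|=O_*(\sqrt{\varepsilon_0})\le1/(2K_2)$. By 1) of Theorem 6.1, the error after $j$ steps is at most $2^{-2^j}$. □

**Remark 6.1.** For a convex program, the ellipsoid method (see [11]) applied to $F+2\kappa v$ on $X$ finds an $\varepsilon_0$-solution in $O(n^2\log\Gamma)$ steps, for fixed $\psi$. With probability at least $1-\gamma$ the total number of steps is then
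$$O(n^2\log\Gamma+\log\log\varepsilon^{-1}).$$

**Remark 6.2.** Suppose that for some class of nonconvex programs an $\varepsilon_0$-solution can be found in time polynomial in $\Gamma$ and $1/\varepsilon_0$. Then, with probability at least $1-\gamma$, the perturbed problems are solved in quasi-polynomial time followed by $O(\log\log\varepsilon^{-1})$ steps (6.3). An example is quadratic programming over a polytope with a fixed number of negative eigenvalues [18], which is NP-hard already for one negative eigenvalue [12]. For this class $G$ is affine, so once $I^*$ is known one linear system gives the exact global solution.

## 7. Concluding remarks

The parameters $k$ and $\varepsilon_0$ in Theorem 6.2 depend only on $n$, $q$, $D$, $\sigma$, $\gamma$ and $\psi$. No information about the solution is needed to choose them. The guarantees concern the perturbed problem, and in the nonconvex case the global minimization to moderate accuracy remains hard.

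We leave three questions open.

First, we have not proved a polynomial bound for general nonconvex programs. Theorem 5.1 gives one when $n$ or $q$ is fixed. The logarithm in the exponent is the number of times Lemma 4.4 is applied, and we know of no example showing that it is necessary.

Second, Example 5.1 shows that some local solutions remain badly conditioned. It does not show that a descent method finds them. The argument of section 4 uses global optimality only through the bounds on the multipliers, (3.3) and Lemma 3.3, so it may apply to other stable ways of selecting a solution.

Third, the absolute constants in our exponents are large. Much sharper estimates would be needed before they could guide the choice of the penalty parameter in computations.
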